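# ON THE DIMENSION OF WEIGHTED GRAPHS IN THE PLANE AND IN THE PROJECTIVE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a weighted graph with $m$ edges which is realizable as a graph of distances in some Euclidean space. Barvinok showed that $G$ is realizable in $\mathbb{R}^r$ if $m<\binom{r+2}{2}$, and that for $m=\binom{r+2}{2}$ the only obstruction is the complete graph. We construct realizable weighted graphs with $\binom{r+2}{2}+O(r)$ edges which embed in the projective plane and are not realizable in $\mathbb{R}^r$. Hence, even for graphs with no $K_7$ minor, the bound $\sqrt{2m}$ on the dimension can be improved by at most an additive constant. For planar graphs it can be improved by a constant factor: the worst-case dimension lies between $\sqrt{m}-O(1)$ and $\sqrt{3m/2}+1$.

*Key words and phrases.* Distance Geometry, graphs of distances, positive semidefinite matrices, rank, projective plane, planar graphs, stress.

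## 1. Introduction

A *weighted graph* is a finite simple graph with non-negative weights $\rho_{uv}$ on the edges. A *realization* in $\mathbb{R}^r$ is a map $p$ from the vertices to $\mathbb{R}^r$, not necessarily injective, such that $\|p(u)-p(v)\|=\rho_{uv}$ for every edge $uv$. The graph is *$r$-realizable* if such a map exists, and *realizable* if it is $r$-realizable for some $r$. Let $Sym_d$ denote the space of real symmetric $d\times d$ matrices. The starting point is the following rank bound, see [Barvinok 1995] and [Pataki 1998].

**(1.1) Theorem.** *If an affine subspace of codimension $\tau$ in $Sym_d$ contains a positive semidefinite matrix, then it contains one whose rank $r$ satisfies $\binom{r+1}{2}\le\tau$.*

Applied to Gram matrices, it shows that a realizable graph with $m<\binom{r+2}{2}$ edges is $r$-realizable. In particular, dimension $\sqrt{2m}$ always suffices. The complete graph $K_{r+2}$ with unit weights shows that this is sharp. By Theorem 2.5 of [Barvinok 2001], it is the only graph with $\binom{r+2}{2}$ edges that does so, apart from added isolated vertices.

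One might therefore expect a much better bound for graphs that are far from complete, such as graphs on a fixed surface. We show that this fails already in the projective plane.

**(1.2) Theorem.** *There is an absolute constant $C$ with the following property. For every $r\ge1$ there is a realizable weighted graph with at most $\binom{r+2}{2}+Cr$ edges which embeds in the Möbius band, and hence in the projective plane, and which is not $r$-realizable.*

Thus the largest dimension required by a projective-planar graph with at most $m$ edges is $\sqrt{2m}-O(1)$, as it is for arbitrary graphs. By Euler's formula, these graphs have no $K_7$ minor. The best earlier examples on a fixed surface that we know of are the triangular grids of [Fiorini, Huynh, Joret and Muller 2019, Lemma 4]. They use $3\binom{r+2}{2}$ edges, and so give dimension $\sqrt{2m/3}-O(1)$.

The triangular grids are planar, and our construction improves on them in the plane as well.

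**(1.3) Theorem.** *There is an absolute constant $C$ such that for every $r\ge1$ there is a realizable planar weighted graph with at most $r^2+Cr$ edges which is not $r$-realizable.*

However, the projective plane in Theorem 1.2 cannot be replaced by the plane.

**(1.4) Theorem.** *Every realizable planar weighted graph with $m$ edges is $r$-realizable for some $r\le\sqrt{3m/2}+1$.*

We describe the examples in Section 2, prove Theorems 1.2 and 1.3 in Section 3, and prove Theorem 1.4 in Section 4. Section 5 discusses related work and the gap between Theorems 1.3 and 1.4, which we do not close.

**An analogy with curves.** The following picture guides the construction but is not used in the proofs. We spread each of $s$ orthonormal vectors along a closed curve on the surface. Where two curves cross, one edge can record the scalar product of their vectors. In the projective plane, $s$ lines cross pairwise once, so about $s^2/2$ edges record the whole Gram matrix. In the plane, two closed curves that cross must cross twice, so half of the edges are wasted. Lemma 4.2 makes this waste precise. The main difficulty is to force the vectors to travel along the curves without spending further edges on the way.

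## 2. The Construction

**(2.1) A difference operator.** Let $\varepsilon(t)=1,-1,-1,1$ for $t\equiv0,1,2,3\pmod 4$ respectively. In the square lattice $\mathbb{Z}^2$, give each vertical edge the sign $+1$, and give the edge from $(x,y)$ to $(x+1,y)$ the sign $s(x,y)=\varepsilon(x)\varepsilon(x+y)$. For a function $u$ on $\mathbb{Z}^2$, let

$$(Lu)(x,y)=2\sqrt2\,u(x,y)-u(x,y+1)-u(x,y-1)-s(x,y)\,u(x+1,y)-s(x-1,y)\,u(x-1,y).$$

Since $\varepsilon(t+2)=-\varepsilon(t)$, the sign $s(x,y)$ depends only on $y$ and on the parity of $x$. Therefore $L$ commutes with the translation $x\mapsto x+2$ and with the reflection $x\mapsto1-x$.

Call a unit square *black* if its lower left corner $(x,y)$ has $x+y$ even. The product of the signs around a black square is $\varepsilon(x+y)\varepsilon(x+y+1)=-1$.

**(2.2) Lemma.** *For every integer $a$ there is a solution $f_a$ of $Lf_a=0$ which vanishes outside the band $a\le x+y\le a+4$ and has no zeros on the diagonal $x+y=a$.*

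*Proof.* By translation, it suffices to consider $a=-1$ and $a=-2$. Choose $\kappa:\mathbb{Z}\to\{\pm1\}$ with $\kappa(x)\kappa(x+1)=\varepsilon(x)$, and write $t=x+y$. For a function of the form $u(x,y)=\kappa(x)\big(y\phi(t)+\psi(t)\big)$, substitution gives

$$(Lu)(x,y)=\kappa(x)\Big(y\,(T\phi)(t)+(T\psi)(t)-\phi(t+1)+\phi(t-1)\Big),$$

where

$$(T\phi)(t)=2\sqrt2\,\phi(t)-\big(1+\varepsilon(t)\big)\phi(t+1)-\big(1+\varepsilon(t-1)\big)\phi(t-1).$$

The operator $T$ links $t$ and $t+1$ with the coefficient $-2$ if $t\equiv-1,0\pmod4$, and does not link them otherwise. Let $\phi$ and $\psi$ vanish for $|t|>2$, and let their values at $t=-2,\ldots,2$ be

$$\phi=\big(0,\ 2\sqrt2,\ 4,\ 2\sqrt2,\ 0\big),\qquad \psi=\big(1,\ \sqrt2,\ 0,\ -\sqrt2,\ -1\big).$$

Then $T\phi=0$. The function $T\psi$ vanishes for $|t|>2$ and takes the values $(2\sqrt2,4,0,-4,-2\sqrt2)$ at $t=-2,\ldots,2$. Hence $(T\psi)(t)=\phi(t+1)-\phi(t-1)$ for all $t$. We take

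$$f_{-1}=\kappa(x)\phi(t),\qquad f_{-2}=\kappa(x)\big(y\phi(t)+\psi(t)\big).\qquad\square$$

**(2.3) A finite grid.** Fix an integer $k\ge10$ and a height $h\in\{k,2k\}$. Consider the grid graph on

$$\Lambda=\{1,\ldots,k\}\times\{0,\ldots,h\}.$$

It has $2kh+O(k)$ edges. We call a vertex $(x,y)$ *inner* if $1\le y\le h-1$.

A function $u$ on $\Lambda$ extends uniquely to a function $\tilde u$ on $\mathbb{Z}^2$ which vanishes outside the rows $0,\ldots,h$ and satisfies

$$\tilde u(1-x,y)=\tilde u(x,y)=\tilde u(x+2k,y).$$

Let $Mu$ be the restriction of $L\tilde u$ to $\Lambda$. Since $\tilde u(0,y)=u(1,y)$ and $\tilde u(k+1,y)=u(k,y)$, the extension affects only diagonal entries. Thus $M$ is a symmetric matrix, and $M_{vv'}=0$ unless $v$ and $v'$ are equal or adjacent in the grid.

For $a=1,\ldots,2k$, let

$$F_a(x,y)=\sum_{j\in\mathbb{Z}}\Big(f_a(x+2kj,\,y)+f_a(1-x+2kj,\,y)\Big).$$

At each point, only finitely many terms are non-zero. From now on the index of $F_a$ is read modulo $2k$. To a vertex $v=(x,y)$ we assign the *diagonal coordinates*

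$$\xi=y+x,\qquad \eta=y+1-x.$$

**(2.4) Lemma.**

(a) *The matrix $M$ is positive definite.*

(b) *We have $(MF_a)(v)=0$ for every $a$ and every inner vertex $v$.*

(c) *For every $v\in\Lambda$ with diagonal coordinates $(\xi,\eta)$, there are numbers $\alpha_i(v),\beta_i(v)$ with $\alpha_0(v)\beta_0(v)\ne0$ such that, identically in variables $z_a$ indexed modulo $2k$,*

$$\sum_aF_a(v)z_a=\sum_{i=0}^4\big(\alpha_i(v)z_{\xi-i}+\beta_i(v)z_{\eta-i}\big).$$

(d) *Some linear combination $\theta$ of the functions $F_a$ has no zeros on $\Lambda$.*

*Proof.* (a) Regard $\tilde u$ as a function on the cylinder $(\mathbb{Z}/2k\mathbb{Z})\times\mathbb{Z}$. Every edge of the cylinder lies in one black square and every vertex lies in two. Hence

$$2\langle u,Mu\rangle=\langle\tilde u,L\tilde u\rangle=\sum_B\Big(\sqrt2\,\|\tilde u_B\|^2-\langle A_B\tilde u_B,\tilde u_B\rangle\Big).$$

Here $B$ runs over the black squares, $\tilde u_B$ is the restriction to the corners of $B$, and $A_B$ is the signed adjacency matrix of $B$.

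The two paths between opposite corners of $B$ have opposite signs, so $A_B^2=2I$. Thus each term is non-negative, and it vanishes only if $A_B\tilde u_B=\sqrt2\,\tilde u_B$. In that case, if $\tilde u$ vanishes at the two lower corners of $B$, it vanishes at the upper corners too. Every vertex is an upper corner of a black square, and $\tilde u$ vanishes in row $-1$. Going up row by row, we see that $\langle u,Mu\rangle=0$ implies $u=0$.

(b) On $\mathbb{Z}^2$, the function $F_a$ solves $LF_a=0$ and is invariant under $x\mapsto1-x$ and $x\mapsto x+2k$. Hence $MF_a=LF_a=0$ at the inner vertices.

(c) The term $f_a(x+2kj,y)$ vanishes unless $i=\xi+2kj-a$ lies in $\{0,\ldots,4\}$. Each such $i$ arises from exactly one pair $(a,j)$ with $1\le a\le2k$, and the term with $i=0$ is non-zero. This defines $\alpha_i(v)$. The reflected terms define $\beta_i(v)$ in the same way.

(d) We have $1\le\xi-\eta\le2k-1$. For $0\le i\le4$, the congruence $\xi\equiv\eta-i \pmod{2k}$ requires $\xi-\eta\ge2k-4$, while $\eta\equiv\xi-i$ requires $\xi-\eta\le4$. These inequalities cannot both hold. By (c), therefore, $F_\xi(v)\ne0$ or $F_\eta(v)\ne0$. So a generic linear combination has no zeros. $\square$

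**(2.5) The weighted graph $G_{k,h}$.** We add to the grid new vertices $w_a$ for $a\in\mathbb{Z}/2k\mathbb{Z}$, and new vertices $o_0,\ldots,o_k$. The *seam* consists of the new vertices and of the rows $0,1,h-1,h$ of the grid.

For an integer $a$, let $|a|_*$ be the distance from $a$ to the nearest multiple of $2k$. We give each vertex of the seam a *position* $\pi\in\{0,\ldots,k\}$:

$$\pi(o_j)=j,\qquad\pi(w_a)=|a|_*,\qquad
\pi(x,y)=\begin{cases}k-x&\text{if }h=k\text{ and }y\in\{h-1,h\},\\ x&\text{otherwise.}\end{cases}$$

We join two vertices of the seam whenever their positions differ by at most $10$. At most $7$ vertices share a position, so this adds $O(k)$ edges.

Let $e_a$ be the standard basis vectors of $\mathbb{R}^{2k}$, and let $\theta$ be as in Lemma 2.4(d). Put

$$p(o_j)=0,\qquad p(w_a)=e_a,\qquad p(v)=\frac1{\theta(v)}\sum_aF_a(v)e_a\quad\text{for }v\in\Lambda.$$

We give each edge $uv$ the weight $\|p(u)-p(v)\|$. The resulting weighted graph $G_{k,h}$ is realizable and has $2kh+O(k)$ edges.

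## 3. Proof of the Lower Bounds

The main step is to show that every realization of $G_{k,h}$ contains $2k$ orthonormal vectors.

**(3.1) Lemma.** *The graph $G_{k,h}$ is not $(2k-1)$-realizable.*

*Proof.* Let $q$ be a realization in a Euclidean space. The edges $o_jo_{j+1}$ have weight $0$, so after a translation $q(o_j)=0$ for all $j$. Every vertex of the seam is adjacent to some $o_j$. Consequently,

$$\langle q(u),q(v)\rangle=\langle p(u),p(v)\rangle\quad\text{if }u,v\text{ lie in the seam and }|\pi(u)-\pi(v)|\le10.\tag{3.1.1}$$

Define vector-valued functions on $\Lambda$ by

$$P=\theta p=\sum_aF_ae_a,\qquad Q=\theta q,\qquad H=\sum_aF_a\,q(w_a),\qquad Z=Q-H.$$

Also put $\delta(v)=\|q(v)\|^2-\|p(v)\|^2$. By Lemma 2.4(b), the functions $MP$, $MH$ and $M\theta$ vanish at the inner vertices.

*Step 1: $Z$ and $\delta$ vanish on the rows $0,1,h-1,h$.* For $\delta$, this is part of (3.1.1). Let $v=(x,y)$ lie in one of these rows, and let $y_0\in\{0,h\}$ be such that $|y-y_0|\le1$. Then $\pi(v)=|y_0+x|_*=|y_0-x|_*$.

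If $F_a(v)\neq0$, then by Lemma 2.4(c) the index $a$ is congruent to an integer within $5$ of $y_0+x$ or of $y_0-x$. Hence $|\pi(w_a)-\pi(v)|\le5$. So (3.1.1) applies to every scalar product in the expansion of $\|Z(v)\|^2$, and

$$\|Z(v)\|^2=\Big\|\theta(v)p(v)-\sum_aF_a(v)e_a\Big\|^2=0.$$

*Step 2: $Z$ and $\delta$ vanish everywhere.* If $v,v'\in\Lambda$ are equal or adjacent in the grid, then $\|q(v)-q(v')\|=\|p(v)-p(v')\|$. This gives

$$\langle Q(v),Q(v')\rangle-\langle P(v),P(v')\rangle=\tfrac12\theta(v)\theta(v')\big(\delta(v)+\delta(v')\big).\tag{3.1.2}$$

Let $v$ be inner. We multiply (3.1.2) by $M_{vv'}$ and sum over $v'$. Since $MP$, $MH$ and $M\theta$ vanish at $v$, we get

$$\langle Q(v),(MZ)(v)\rangle=\tfrac12\theta(v)\,\big(M(\theta\delta)\big)(v).\tag{3.1.3}$$

In rows $0$ and $h$, both sides are zero by Step 1. Thus (3.1.3) holds on all of $\Lambda$. Summing over $v$ and using the symmetry of $M$, we obtain

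$$\sum_v\langle Z(v),(MZ)(v)\rangle+\sum_v\langle(MH)(v),Z(v)\rangle=\tfrac12\sum_v(M\theta)(v)\,\theta(v)\delta(v).$$

The last two sums vanish, because $Z$ and $\delta$ are supported on inner vertices. Since $M$ is positive definite, $Z=0$. Now (3.1.3) gives $M(\theta\delta)=0$, and hence $\delta=0$.

*Step 3: the vectors $q(w_a)$ are orthonormal.* For integers $a,b$, put

$$D(a,b)=\langle q(w_a),q(w_b)\rangle-\langle e_a,e_b\rangle.$$

By (3.1.1),

$$D(a,b)=0\quad\text{if }|a-b|_*\le10\text{ or }|a+b|_*\le10.\tag{3.1.4}$$

By (3.1.2) and Step 2,

$$\sum_{a,b}F_a(v)F_b(v')D(a,b)=0\quad\text{if }v,v'\text{ are equal or adjacent in the grid.}\tag{3.1.5}$$

The function $D$ is symmetric and $2k$-periodic in each argument, so it is determined by its values on the strip $0\le\xi-\eta\le2k$. The map $(\xi,\eta)\mapsto(\eta+2k,\xi)$ is a bijection of this strip which preserves $D$ and increases $\xi+\eta$ by $2k$. It therefore suffices to prove that $D(\xi,\eta)=0$ in the region

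$$0\le\xi-\eta\le2k,\qquad1\le\xi+\eta\le2k.$$

We use induction on $\xi+\eta$. By (3.1.4), we may assume that $\xi+\eta>10$ and $10<\xi-\eta<2k-10$. Let $0\le i,j\le5$. By (3.1.4),

$$D(\xi-i,\xi-j)=D(\eta-i,\eta-j)=0.$$

The pair $(\xi-i,\eta-j)$ lies in the region, so by the induction hypothesis $D(\xi-i,\eta-j)=0$ for $(i,j)\ne(0,0)$.

Suppose that $\xi-\eta$ is odd. Then $(\xi,\eta)$ are the diagonal coordinates of a vertex $v\in\Lambda$. We expand (3.1.5) with $v'=v$ by Lemma 2.4(c). What remains is

$$2\alpha_0(v)\beta_0(v)D(\xi,\eta)=0.$$

Suppose that $\xi-\eta$ is even. Then $(\xi,\eta-1)$ and $(\xi-1,\eta)$ are the diagonal coordinates of horizontally adjacent vertices $v,v'\in\Lambda$, and (3.1.5) reduces to

$$\alpha_0(v)\beta_0(v')D(\xi,\eta)=0.$$

In both cases $D(\xi,\eta)=0$. Thus the $2k$ vectors $q(w_a)$ are orthonormal. $\square$

The seam has crossings, which we remove next. In a *drawing* of a graph, the interiors of edges avoid the vertices and meet only at finitely many transversal crossings of two edges.

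**(3.2) Lemma.** *Let $G$ be a realizable weighted graph with $m$ edges, drawn on a surface with $N$ crossings. Then there is a realizable weighted graph $G'$ with $m+9N$ edges, embedded in the same surface, such that every realization of $G'$ restricts to a realization of $G$.*

*Proof.* It suffices to remove one crossing at the cost of $9$ edges. Fix a realization $p$. Let the edges $ab$ and $cd$ cross, and put $\ell=\|p(a)-p(c)\|$.

Take a small disc around the crossing. Place new vertices $a_1$ and $a_2$ where $ab$, traversed from $a$, enters and leaves the disc. Define $c_1$ and $c_2$ in the same way, and place a new vertex $z$ at the crossing. We replace $ab$ and $cd$ by the following $11$ edges:

- $aa_1$ and $cc_1$, of weight $0$;
- $a_2b$ and $c_2d$, of weights $\rho_{ab}$ and $\rho_{cd}$;
- $za_1$, $za_2$, $zc_1$ and $zc_2$, of weight $\ell/2$;
- $a_1c_1$, $c_1a_2$ and $c_2a_1$, of weight $\ell$, drawn along the boundary of the disc.

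No new crossings appear. The new graph is realized by putting $a_1,a_2$ at $p(a)$, putting $c_1,c_2$ at $p(c)$, and putting $z$ halfway between.

In any realization, $z$ is the midpoint of each of the segments $a_1c_1$, $c_1a_2$ and $c_2a_1$. Hence $a$, $a_1$ and $a_2$ coincide, and so do $c$, $c_1$ and $c_2$. The distances from $a$ to $b$ and from $c$ to $d$ are therefore $\rho_{ab}$ and $\rho_{cd}$. $\square$

*Proof of Theorems 1.2 and 1.3.* Draw the grid in the rectangle $[-1,k+1]\times[0,h+1]$. If $h=k$, glue $(x,h+1)$ to $(k-x,0)$, which gives a Möbius band. If $h=2k$, glue $(x,h+1)$ to $(x,0)$, which gives an annulus.

In either case, the parts $y\le3/2$ and $y\ge h-3/2$ together form a flat rectangle. In this rectangle, each grid vertex of the seam has horizontal coordinate $\pi$. We place the new vertices in the gap $h<y<h+1$, also at horizontal coordinate $\pi$. After a small generic perturbation of the vertices, we draw all edges of the seam as straight segments in this rectangle.

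Each segment has bounded horizontal extent, and each position is held by at most $7$ vertices. Hence each segment crosses a bounded number of edges, and there are $O(k)$ crossings in all.

By Lemmas 3.1 and 3.2, we get a realizable weighted graph with $2kh+O(k)$ edges which is embedded in the surface and is not $(2k-1)$-realizable. Take $k=\max\{10,\lceil(r+1)/2\rceil\}$. For $h=k$, the graph lies in the Möbius band and has $r^2/2+O(r)$ edges. For $h=2k$, it is planar and has $r^2+O(r)$ edges. $\square$

*Remark.* Zero weights and coincident points are not essential. For a connected graph, the set of $r$-realizable weights is closed, by compactness. So we may perturb a realization of our examples to affinely independent points in a space of high dimension, and the new weights still fail to be $r$-realizable.

## 4. Proof of the Upper Bound

**(4.1) Stresses.** In this subsection and in the next two lemmas, graphs may have loops and parallel edges. A *framework* $(G,p)$ is a graph $G=(V,E)$ with a map $p:V\to\mathbb{R}^d$. We orient the edges arbitrarily and write $p_e=p(u)-p(v)$ for $e=uv$. Let

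$$\tau(G,p)=\dim\operatorname{span}\{p_ep_e^t:\ e\in E\}.$$

A *stress* is a function $\omega:E\to\mathbb{R}$ such that at every vertex $v$

$$\sum_{e=uv}\omega_e\big(p(u)-p(v)\big)=0,$$

where the sum is over the edges at $v$. We call the summands the *forces* at $v$. The stress is *positive semidefinite* if the quadratic form $\sum_{e=uv}\omega_e(z_u-z_v)^2$ on $\mathbb{R}^V$ is.

A *$\Delta Y$ move* in a plane graph deletes the edges of a face of degree $3$ and joins the vertices of that face to a new vertex inside it. A *$Y\Delta$ move* is the inverse operation, and is a $\Delta Y$ move in the dual graph. We use the following theorem, which goes back to Steinitz; see [Grünbaum 1967, Section 13.1] and [Chang and Erickson 2015, Section 1.1].

*Every connected plane graph with at least one edge can be transformed by a finite sequence of these moves into a plane graph with a vertex or a face of degree at most $2$.*

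**(4.2) Lemma.** *If $G=(V,E)$ is planar and $(G,p)$ has a stress which is non-zero on every edge, then $\tau(G,p)\le|E|/2$.*

*Proof.* Suppose that the lemma fails. Call a counterexample $(G,p,\omega)$, with $G$ embedded in the plane, *minimal* if it has the least possible number of edges and no isolated vertices. Since $\tau$ is subadditive over components, a minimal counterexample is connected. We establish four properties of minimal counterexamples.

(i) *All $p_e$ are non-zero and $G$ is simple.* A loop can be deleted, and any other edge with $p_e=0$ can be contracted, without changing $\tau$ or violating the equilibrium. Two parallel edges can be replaced by one edge carrying the sum of their stresses. If that sum is zero, we delete both edges, and $\tau$ drops by at most $1$. Each operation would produce a smaller counterexample.

(ii) *The dual graph $G^*$ also carries a minimal counterexample.* The vectors $\omega_ep_e$ form a circulation on $G$. By planarity, there is a map $p^*$ from the faces to $\mathbb{R}^d$ whose increment across each edge $e$ is $\omega_ep_e$. The signed sum of the vectors $p_e$ around a face is zero, so $1/\omega$ is a stress of $(G^*,p^*)$. Clearly, $\tau(G^*,p^*)=\tau(G,p)$.

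(iii) *The vertices of a face of degree $3$ are affinely independent.* By (i), they are three distinct points. Suppose that they lie on a line, with coordinates $t_1,t_2,t_3$. Then the numbers $1/(t_1-t_2)$, $1/(t_2-t_3)$ and $1/(t_3-t_1)$ form a stress of the triangle. We subtract a multiple of it from $\omega$ so that at least one edge gets stress zero, and we delete the edges with stress zero. If one or two edges are deleted, $\tau$ does not change. If all three are deleted, $\tau$ drops by at most $1$. Both cases contradict minimality.

(iv) *A $\Delta Y$ move produces the graph of another minimal counterexample.* Let the face have vertices $1,2,3$, and put

$$\gamma=\frac1{\omega_{23}}+\frac1{\omega_{13}}+\frac1{\omega_{12}}.$$

First we arrange that $\gamma\ne0$. Let $\mu$ be an affine function on $\mathbb{R}^d$ close to the constant $1$, and write $\mu_v=\mu(p(v))$. Replace $p(v)$ by $p(v)/\mu_v$ and $\omega_{uv}$ by $\mu_u\mu_v\omega_{uv}$. The sum of the new forces at $v$ is

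$$\mu_v\sum_u\omega_{uv}\big(p(u)-p(v)\big)-p(v)\sum_u\omega_{uv}(\mu_u-\mu_v)=0.$$

A small perturbation does not decrease $\tau$, so we still have a minimal counterexample. The new value of $\gamma$ is

$$\frac1{\mu_1\mu_2\mu_3}\left(\frac{\mu_1}{\omega_{23}}+\frac{\mu_2}{\omega_{13}}+\frac{\mu_3}{\omega_{12}}\right).$$

By (iii), the numbers $\mu_1,\mu_2,\mu_3$ can be chosen independently, so we can make this value non-zero.

Now place the new vertex $0$ at

$$p(0)=\frac1\gamma\left(\frac{p(1)}{\omega_{23}}+\frac{p(2)}{\omega_{13}}+\frac{p(3)}{\omega_{12}}\right).$$

Put $\omega_{01}=\gamma\,\omega_{12}\omega_{13}$, and define $\omega_{02}$ and $\omega_{03}$ symmetrically. Then

$$\omega_{01}\big(p(0)-p(1)\big)=\omega_{12}\big(p(2)-p(1)\big)+\omega_{13}\big(p(3)-p(1)\big),$$

and similarly at $2$ and $3$. So the equilibrium at $1,2,3$ is preserved. The three right-hand sides add up to zero, which gives the equilibrium at $0$.

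The barycentric coordinates of $p(0)$ are non-zero. Hence the three new edge vectors are pairwise non-parallel and lie in the same plane as the three old ones. For any three pairwise non-parallel vectors $z$ in a plane, the matrices $zz^t$ span all symmetric matrices with range in that plane. Therefore $\tau$ is unchanged, which proves (iv).

By (ii) and (iv), both kinds of moves take graphs of minimal counterexamples to graphs of minimal counterexamples. By (i) and (ii), all these graphs and their duals are simple. So none of them has a vertex or a face of degree at most $2$, which contradicts the theorem of Steinitz. $\square$

We also need a bound which is better when there are few cycles. Let $b(G)$ be the number of edges of $G$, minus the number of vertices, plus the number of components.

**(4.3) Lemma.** *If $G$ is planar and $(G,p)$ has a positive semidefinite stress which is non-zero on every edge, then $\tau(G,p)\le\frac32b(G)$.*

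*Proof.* We use induction on the number of edges. Loops and isolated vertices can be discarded.

Suppose that a vertex $v$ of degree $1$ or $2$ has a single neighbor $u$. The edges at $v$ exert zero total force on $v$, and hence on $u$. So deleting $v$ leaves a stress, which is positive semidefinite, as one sees by setting $z_v=z_u$. If the degree is $1$, the deleted edge vector is zero, and neither $\tau$ nor $b$ changes. If the degree is $2$, then $b$ drops by $1$ and $\tau$ drops by at most $1$. In both cases the bound follows by induction.

Suppose that $v$ has degree $2$ and distinct neighbors $u_1,u_2$, with stresses $\omega_1,\omega_2$ on the two edges. Row $v$ of the matrix of the quadratic form is non-zero, so its diagonal entry $\omega_1+\omega_2$ is positive. We replace the path $u_1vu_2$ by an edge with stress $\omega_1\omega_2/(\omega_1+\omega_2)$. This preserves the forces at $u_1$ and $u_2$. The new form is the minimum of the old one over $z_v$, so it is positive semidefinite. The two old edge vectors are non-zero scalar multiples of the new one. Thus neither $\tau$ nor $b$ changes, and induction applies.

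In the remaining case all degrees are at least $3$. Then $b(G)\ge|E|-|V|\ge|E|/3$, and the bound follows from Lemma 4.2. $\square$

*Proof of Theorem 1.4.* We treat the components separately, so let $G$ be connected, with vertices $1,\ldots,n$, where $n\ge2$. Since $G$ is simple and planar, $m\le3(n-1)$. The set of $r$-realizable weights is closed, so we may assume that $G$ has a realization by affinely independent points.

Let $c=(1,\ldots,1,1-n)$. Among all realizations $q$, choose one which maximizes the length of

$$g=\sum_ic_i\,q(i).$$

After setting $q(n)=0$, maximizing $\|g\|^2$ is a semidefinite program in the Gram matrix of $q(1),\ldots,q(n-1)$. Its feasible set is compact and contains a positive definite matrix. Hence the dual optimum is attained and there is no duality gap, see [Vandenberghe and Boyd 1996]. This means that there are numbers $\omega_e$ such that

$$\sum_{e=ij}\omega_e(z_i-z_j)^2\ \ge\ \Big(\sum_ic_iz_i\Big)^2\qquad\text{for all }z\in\mathbb{R}^n,\tag{4.4}$$

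with equality whenever $z_i=\langle q(i),y\rangle$ for a fixed vector $y$.

Let $p$ be the orthogonal projection of $q$ onto $g^\perp$, which we identify with $\mathbb{R}^d$. For $y\in g^\perp$, both sides of (4.4) vanish. So the coordinates of $p$ lie in the null space of the positive semidefinite form on the left. In other words, $\omega$ is a positive semidefinite stress of $(G,p)$.

Let $G_1$ be the spanning subgraph formed by the edges with $\omega_e\ne0$, and let $m_1$ be their number. We substitute into (4.4) the indicator of a component of $G_1$, and find that the $c_i$ sum to zero over that component. No non-empty proper subset of the vertices has this property. Hence $G_1$ is connected and $b(G_1)=m_1-n+1$. Averaging the bounds of Lemmas 4.2 and 4.3, we get

$$\tau(G_1,p)\le\frac14m_1+\frac34(m_1-n+1)=m_1-\frac34(n-1).$$

Each of the other edges increases $\tau$ by at most $1$, so

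$$\tau(G,p)\le m-\frac34(n-1)\le\frac34m.$$

The equations $p_e^tAp_e=\|p_e\|^2$ for the edges $e$ of $G$ define an affine subspace of $Sym_d$. It has codimension $\tau(G,p)$ and contains the identity matrix. By Theorem 1.1, it contains a positive semidefinite matrix $A$ with

$$\operatorname{rank}A\le\sqrt{2\tau(G,p)}\le\sqrt{3m/2}.$$

We replace $p(i)$ by $A^{1/2}p(i)$ and keep the component of $q(i)$ along $g$. This is a realization of $G$ in a space of dimension at most $\operatorname{rank}A+1$. $\square$

## 5. Related Results

**(5.1) Operators on graphs.** [Colin de Verdière 1998] used positive semidefinite operators with large kernels on triangular grids to show that his parameter $\nu$ is unbounded on planar graphs. [Laurent and Varvitsiotis 2014] related this parameter to low-rank matrix completion, and [Oba and Tanigawa 2022] related it to tensegrities. Our construction belongs to this line of work. Step 2 of Lemma 3.1 is a version of the energy argument of [Connelly 1982], and division by $\theta$ is the usual passage from vectors to points of an affine hyperplane. The new ingredient is the use of an operator which is positive definite and yet has solutions confined to narrow bands.

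Step 3 is modeled on the recovery of planar resistor networks whose medial lines cross at most once, see [Curtis, Ingerman and Morrow 1998]. Lemma 3.2 is a metric version of the crossover for planar circuits, see [McColl 1981].

**(5.2) Planar graphs.** The dimension required by a graph is at most its treewidth [Belk and Connelly 2007]. The treewidth of a planar graph with $n$ vertices is at most $3.182\sqrt n$ [Fomin and Thilikos 2006]. In terms of $n$, Theorem 1.1 gives dimension at most $\sqrt{6n}\approx2.45\sqrt n$, and Theorem 1.4 gives $\sqrt{9n/2}+1\approx2.12\sqrt n+1$.

Stretching a realization to produce a stress is a method used in [Belk 2007] and [Laurent and Varvitsiotis 2014]. The reciprocal framework and the projective change of stress in Lemma 4.2 are classical.

Lemma 4.2 also shows that a $d$-dimensional super stable tensegrity on a planar graph has at least $d(d+1)$ members. Indeed, the definition in [Oba and Tanigawa 2022] requires a stress which is non-zero on every member, together with $\tau=\binom{d+1}2$. Equality holds for $K_4$ in the plane and for the prism tensegrity in $\mathbb{R}^3$, which has $12$ members.

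**(5.3) Open problems.** We do not know whether dimension $(1+o(1))\sqrt m$ suffices for all realizable planar weighted graphs. The loss in Theorem 1.4 comes from the edges with zero stress: when there are none, the same proof gives $\sqrt m+1$.

Theorem 1.2 determines the worst-case dimension, up to an additive constant, on every non-orientable surface, since each contains a Möbius band. We do not know whether it holds on the torus, or on any fixed orientable surface.

## References

[Barvinok 1995] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete & Computational Geometry* **13** (1995), 189–202.

[Barvinok 2001] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete & Computational Geometry* **25** (2001), 23–31.

[Belk 2007] M. Belk, Realizability of graphs in three dimensions, *Discrete & Computational Geometry* **37** (2007), 139–162.

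[Belk and Connelly 2007] M. Belk and R. Connelly, Realizability of graphs, *Discrete & Computational Geometry* **37** (2007), 125–137.

[Chang and Erickson 2015] H.-C. Chang and J. Erickson, Electrical reduction, homotopy moves, and defect, arXiv:1510.00571.

[Colin de Verdière 1998] Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs, *J. Combin. Theory Ser. B* **74** (1998), 121–146.

[Connelly 1982] R. Connelly, Rigidity and energy, *Invent. Math.* **66** (1982), 11–33.

[Curtis, Ingerman and Morrow 1998] E.B. Curtis, D. Ingerman and J.A. Morrow, Circular planar graphs and resistor networks, *Linear Algebra Appl.* **283** (1998), 115–150.

[Fiorini, Huynh, Joret and Muller 2019] S. Fiorini, T. Huynh, G. Joret and C. Muller, Unavoidable minors for graphs with large $\ell_p$-dimension, arXiv:1904.02951.

[Fomin and Thilikos 2006] F.V. Fomin and D.M. Thilikos, New upper bounds on the decomposability of planar graphs, *J. Graph Theory* **51** (2006), 53–81.

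[Grünbaum 1967] B. Grünbaum, *Convex Polytopes*, Interscience, London, 1967.

[Laurent and Varvitsiotis 2014] M. Laurent and A. Varvitsiotis, A new graph parameter related to bounded rank positive semidefinite matrix completions, *Math. Programming* **145** (2014), 291–325.

[McColl 1981] W.F. McColl, Planar crossovers, *IEEE Trans. Computers* **30** (1981), 223–225.

[Oba and Tanigawa 2022] R. Oba and S. Tanigawa, Super stable tensegrities and the Colin de Verdière number $\nu$, arXiv:2212.04556.

[Pataki 1998] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Mathematics of Operations Research* **23** (1998), 339–358.

[Vandenberghe and Boyd 1996] L. Vandenberghe and S. Boyd, Semidefinite programming, *SIAM Rev.* **38** (1996), 49–95.
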